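# Second-Order Complexity of Direct Search Based on Probabilistic Descent

Claude

*Autonomous unpublished manuscript*

**Abstract**

Direct search with a fixed number of random polling directions reaches a gradient of size $\epsilon$ in $\mathcal O(n\epsilon^{-2})$ function evaluations. It estimates no curvature, and at a saddle point all of its polls may fail.

We show that the unchanged method nevertheless visits a point with gradient norm at most $\epsilon$ and Hessian eigenvalues at least $-\mathcal O(\sqrt\epsilon)$ within $\tilde{\mathcal O}(n\epsilon^{-2})$ evaluations, with high probability. For this method the order is optimal in both $n$ and $\epsilon$. We assume $n\ge2$, uniformly distributed directions, a Lipschitz gradient and Hessian, and nonzero gradients at the first two distinct iterates. The hidden factor is polynomial in logarithms and in $\nu/c$, where $\nu$ is the Lipschitz constant of the gradient and $c$ is the sufficient decrease constant.

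The bound holds for every $c>0$ and almost every admissible pair of expansion and contraction factors. For pairs with commensurable logarithms, such as $(2,1/2)$, we prove it when $c$ exceeds a constant multiple of $\nu$. For all admissible parameters we obtain $\tilde{\mathcal O}(n^2\epsilon^{-2})$ and almost-sure second-order convergence of lim inf type.

**Keywords:** Derivative-free optimization, direct-search methods, probabilistic descent, saddle points, worst case complexity.

## 1 Introduction

Gratton, Royer, Vicente, and Zhang [11] showed that direct search does not need positive spanning sets. Two random directions per iteration suffice, and they lower the evaluation bound from $\mathcal O(n^2\epsilon^{-2})$ to $\mathcal O(n\epsilon^{-2})$. Their guarantee concerns only the gradient, so it leaves open whether the method stalls at saddle points.

There is reason to expect that it does. A random direction may have an exponentially small chance of showing negative curvature. Moreover, the step size shrinks with the gradient, so the randomness fades as a saddle is approached.

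Existing second-order bounds come from additional machinery. Pattern search by itself controls curvature only along its polling directions [1]. The direct-search method of [10] builds an approximate Hessian from order $n^2$ evaluations. Lucchi, Orvieto, and Solomou [15] found an exponential dependence on $n$ for random search with fixed step lengths, and removed it by adding a power iteration. Ren, Tang, and Li [16] obtained $\tilde{\mathcal O}(n\epsilon^{-5/2})$ with two-point gradient estimates and injected noise. Methods that estimate full gradients attain $\tilde{\mathcal O}(n\epsilon^{-2})$ [8, 20], and acceleration or Hessian estimation improves the exponent of $\epsilon$ [19, 18].

The closest result for an unmodified method is due to Glasmachers [9]. He proved that the (1+1) evolution strategy almost surely passes a nondegenerate quadratic saddle, but gave no bound on the time.

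We prove that, under the conditions listed in the abstract, the algorithm of [11] reaches second-order stationarity at essentially its first-order cost. It needs no perturbation and no curvature step, and it knows neither the tolerances nor the Lipschitz constant of the Hessian.

The main obstacle is the dimension. The random displacement of the iterates can be $\sqrt n$ times larger than its component along the escape direction. Third-order terms turn this displacement into a force along that direction, and the size of the force depends on the adaptive step size. To control it, we drive two runs by one Brownian motion, although they use different step sizes and accept at different iterations. The sufficient decrease condition then keeps the feedback through the step size stable.

Several ingredients are borrowed. The comparison of two runs is due to Jin et al. [12], and the principle that little decrease implies little displacement is from [13]. Pairing successful directions by reflection appears in [9]. The normalized step size is studied as a Markov chain in [2], and averaging through a Poisson equation is classical [4].

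Section 2 states the results. Section 3 studies step sizes and accepted directions. Section 4 analyzes the method near a point of negative curvature, and Section 5 derives the global results. Section 6 contains final remarks.

## 2 Direct search with uniformly distributed directions

We use [11, Algorithm 2.1] with a quadratic forcing function and no upper bound on the step size.

**Algorithm 2.1** *Fix $x_0\in\mathbb R^n$, $\alpha_0>0$, $c>0$, and $0<\theta<1<\gamma$. At iteration $k$, draw an ordered set $D_k$ of unit vectors and look for the first $d\in D_k$ with*
$$f(x_k+\alpha_kd)<f(x_k)-c\alpha_k^2/2. \tag{1}$$
*If there is one, call it $d_k$ and set $x_{k+1}=x_k+\alpha_kd_k$, $\alpha_{k+1}=\gamma\alpha_k$. Otherwise set $x_{k+1}=x_k$, $\alpha_{k+1}=\theta\alpha_k$.*

The next two assumptions hold throughout.

**Assumption 2.1** *We have $n\ge2$ and $\Delta=f(x_0)-\inf f<\infty$. The gradient is $\nu$-Lipschitz, and the Hessian is $M$-Lipschitz in the spectral norm, with $\nu,M>0$.*

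**Assumption 2.2** *The sets $D_k$ are independent. Either each is $\{d,-d\}$ with $d$ uniform on the unit sphere (and we put $m=2$), or each consists of $m>\log_2(1-\ln\theta/\ln\gamma)$ independent uniform directions.*

These are the two samplers of [11]. The following condition is needed only for the linear dependence on $n$.

**Assumption 2.3** *The number $\ln\gamma/\ln\theta$ is either*

*(a) irrational and not a Liouville number, or*

*(b) rational, and $c\ge2\mathcal L\nu$. Here $\mathcal L$ is the constant in (7), which depends only on $\gamma$, $\theta$, and the sampler.*

Case (a) covers almost every $(\gamma,\theta)$. By Baker's theorem [3, Theorem 3.1], it includes all multiplicatively independent rational pairs, such as the pair $(1.1,\,0.5)$ tested in [11].

### 2.1 Main results

Write $g_k=\nabla f(x_k)$ and
$$k_{\epsilon,\delta}=\min\{k:\ \|g_k\|\le\epsilon,\ \lambda_{\min}(\nabla^2f(x_k))\ge-\delta\}.$$

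If $g_0=0$ and $c\ge\nu$, the method never moves, so some condition on the start is necessary. Let $\mathcal G$ be the event that the gradient norm is at least $g_{\min}$ both at $x_0$ and at the first iterate different from $x_0$. If $\alpha_0\le\|g_0\|/(2\nu)$, this event is certain with $g_{\min}=\|g_0\|/2$.

**Theorem 2.1** *Let Assumptions 2.1 and 2.2 hold. Put $\iota=1$ if Assumption 2.3 holds, and $\iota=n$ otherwise. For $\epsilon,g_{\min}>0$, $\delta\in(0,\nu]$, and $\zeta\in(0,1)$, let*
$$\Pi=2+n+\frac1\zeta+\alpha_0+\frac1{\alpha_0}+\frac{\nu+M+\Delta}{c}+\frac c\epsilon+\frac c\delta+\frac c{g_{\min}},\qquad \Lambda_0=\Big\lceil C_0\Big(1+\frac\nu c\Big)\ln\Pi\Big\rceil .$$
*Then $\mathbb P(\mathcal G\cap\{k_{\epsilon,\delta}>N\})\le\zeta$ for*
$$N=\Lambda_0^{C}\,n\left(\frac c\delta+\frac{c\Delta}{\epsilon^2}+\iota\,\frac{cM^2\Delta}{\delta^4}\right).$$
*The constant $C$ is absolute, and $C_0$ depends only on $\gamma$, $\theta$, and the sampler.*

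An iteration costs at most $m$ evaluations. With $\delta=\sqrt{M\epsilon}$, the bound is $\tilde{\mathcal O}(\iota n\epsilon^{-2})$.

**Corollary 2.1** *Let Assumptions 2.1 and 2.2 hold. On the event that the first two distinct iterates are not stationary, almost surely*
$$\liminf_{k\to\infty}\ \max\{\|g_k\|,\,-\lambda_{\min}(\nabla^2f(x_k))\}=0.$$
*In particular, the iterates then do not converge to a strict saddle point.*

### 2.2 Conventions

Dividing $f$ by $c$, we take $c=1$. We work with an integer $\Lambda\ge\Lambda_0$.

The notations $X\lesssim Y$ and $X=O(Y)$ mean $|X|\le\Lambda^CY$ with an absolute exponent $C$. They absorb powers of $\nu$, and also constants depending on $\gamma,\theta,m$, which we denote by $C'$. We set
$$K=\Lambda^{C_1},\qquad W=K^{C_2}.$$
The large absolute constants $C_1$ and $C_2$ are chosen in this order, and implied exponents never depend on them. The constant $C_0$ is chosen last.

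A quantity is *polynomial* if it is bounded by a fixed power of $\Pi\Lambda$. It is *negligible* if it is at most a polynomial quantity times $e^{-\Lambda/C'}$. We consider only polynomially many iterations, so union bounds preserve negligibility.

Let $\sigma$ be the uniform measure on the sphere. By concentration [14], a 1-Lipschitz function stays within $\Lambda^2/\sqrt n$ of its mean outside a set of measure $e^{-3\Lambda^3}$. A direction is *typical* if this holds for the few functions under discussion. For a unit vector $v$ and any real $t$, the density of $v^\top d$ also gives
$$\sigma\{d:|v^\top d-t|\le u/\sqrt n\}\le C\sqrt u. \tag{2}$$

We use two inequalities of Burkholder for a martingale with terminal value $I$ and square function $\mathsf S$. In the real case, $\mathbb P(\mathsf S>t)\le3\,\mathbb E|I|/t$ [5]. In a Hilbert space, $\|I\|_{L^p}\le(p-1)\|\mathsf S\|_{L^p}$ for $p\ge2$ [6].

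## 3 Step size behavior and accepted directions

A successful iteration is called a *move*. Put $s_k=x_{k+1}-x_k$ and
$$V_{ij}=\sum_{i\le k<j}\|s_k\|^2\le2\,(f(x_i)-f(x_j)).$$
Let $S_k$ be the set of unit vectors satisfying (1), and let $P_k$ be the conditional probability of a move. We always reveal first whether there is a move, and then its direction.

Given a move, $d_k$ has density at most $m/P_k$. This density is proportional to $1_{S_k}$ for independent directions, and to $2\cdot1_{S_k}-1_{S_k\cap-S_k}$ for opposite ones. In both cases
$$b_k=\mathbb E(s_k\mid\text{past, move})$$
is a positive multiple of $\alpha_k\int_{S_k}d\,\mathrm d\sigma$, with factor at most $m/P_k$.

Moves with $P_k<e^{-\Lambda}$ occur with negligible probability. For the other moves, $d_k$ is typical except with conditional probability $e^{-2\Lambda^3}$. In particular $\|b_k\|\lesssim\alpha_k/\sqrt n$.

Let $k_*$ be the first $k$ such that $k=k_{\epsilon,\delta}$ or $|\ln(\alpha_k/\|g_k\|)|>\Lambda_0^2$. Call a move *good* if
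$$\alpha_k\ge\frac{\|g_k\|}{\Lambda\sqrt n}\qquad\text{and}\qquad P_k\ge\Lambda^{-5}.$$
Lemmas 3.1 and 3.3 below also hold conditionally, from any stopping time on.

**Lemma 3.1** *Outside a negligible event, any $\Lambda^4$ consecutive iterations before $k_*$ contain a good move. Consequently,*
$$\sum_{k=i}^j\|g_k\|^2\lesssim nV_{ij}\qquad\text{if } i+\Lambda^4\le j\le k_*. \tag{3}$$

**Proof.** Put $\hat\beta_k=(1+\nu)\sqrt n\,\alpha_k/\|g_k\|$. A failure multiplies $\hat\beta_k$ by $\theta$. A move gives
$$\hat\beta_{k+1}\ge\frac{\gamma\hat\beta_k}{1+\hat\beta_k},\qquad \frac1{\hat\beta_k}\le\frac\gamma{\hat\beta_{k+1}}+1. \tag{4}$$

By [11, Corollary B.1 and Section 7], there are constants $\kappa_0>0$ and $\bar p>\ln\theta/\ln(\theta/\gamma)$ with the following property. With conditional probability at least $\bar p$, some $d\in D_k$ has cosine at least $\kappa_0/\sqrt n$ with $-g_k$. Such a descent iteration is a move whenever $\hat\beta_k\le\kappa_0$.

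Fix a small constant $\beta_*\le\kappa_0$. Give weight $\ln(\gamma/(1+\beta_*))$ to descent iterations and weight $\ln\theta$ to the others. For $\beta_*$ small, the conditional mean weight is bounded below by a positive constant. By Azuma's inequality, outside a negligible event, the weights of any $l$ consecutive iterations sum to at least $l/C'-\Lambda$.

While $\hat\beta_k\le\beta_*$, the weights are lower bounds for the increments of $\ln\hat\beta_k$. Hence
$$\hat\beta_k\ge e^{-\Lambda}\min\{\hat\beta_0,\theta\beta_*\}. \tag{5}$$
It also follows that, before $k_*$, runs with $\hat\beta_k\le\beta_*$ have length at most $C'\Lambda^2$. The same is then true of runs of failures.

Any $\Lambda^3$ iterations thus contain a move followed by an index with $\hat\beta>\beta_*$. By (4), the last move before that index has $\alpha_k\ge\|g_k\|/(\Lambda\sqrt n)$. So $\Lambda^4$ iterations contain $\Lambda$ such moves. The probability that they contain $\Lambda$ moves with $P_k<\Lambda^{-5}$ is at most $\Lambda^{4\Lambda}\Lambda^{-5\Lambda}$, which proves the first claim.

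In a window of $\Lambda^4$ iterations, each gradient differs from the one at the good move by at most $\nu\sum\|s_l\|$. Summing over windows gives (3). □

**Lemma 3.2** *The event $\mathcal G\cap\{k_*\le N,\ k_*<k_{\epsilon,\delta}\}$ is negligible.*

**Proof.** Take $\Lambda=\Lambda_0$. Since $\|g_0\|^2\le2\nu\Delta$, the lower bound on $\alpha_k/\|g_k\|$ follows from (5).

Failures decrease this ratio. On $\mathcal G$ it is polynomial initially and after the first move. A later move has $\alpha_k^2\le2\Delta$, so the ratio is again polynomial if $\|g_{k+1}\|>\epsilon$.

It remains to consider later moves that land where $\lambda_{\min}\le-\delta$. If $j<k$ are consecutive moves, then
$$x_{k+1}=x_j+\alpha_jd+\gamma\theta^{k-j-1}\alpha_jd'$$
for some $d\in D_j$ and $d'\in D_k$. Apply Lemma B.1, with a union bound over $j$, $k$, and the positions of $d,d'$ in the polling sets. This gives $\|g_{k+1}\|\ge e^{-\Lambda}\alpha_k$. □

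Since $\|g_k\|\le\|g_{k+1}\|+\nu\alpha_k$, the definition of $k_*$ implies
$$\|g_{k+1}\|\ge e^{-2\Lambda_0^2}\|g_k\|\qquad(k+1<k_*). \tag{6}$$

**Lemma 3.3** *Outside a negligible event, $\|x_j-x_i\|^2\lesssim(1+(j-i)/n)V_{ij}$ for all $i<j$.*

**Proof.** Over the moves, $\sum\|b_k\|\lesssim\sqrt{(j-i)V_{ij}/n}$. The martingale differences $s_k-b_k$ have norm at most $2\alpha_k$, a bound known before the direction is revealed.

Stop their sum just before $V_{ij}$ would exceed $2^l\alpha_i^2$, and apply Burkholder's inequality with $p=\Lambda$. Outside a negligible event, the stopped sum is $O(2^{l/2}\alpha_i)$. Only $C'(j-i)$ integers $l$ are relevant. □

**Lemma 3.4** *Suppose that $P_k\ge e^{-\Lambda}$ and that a unit vector $w$ satisfies*
$$w^\top g_k<-\alpha_k\Big(\frac{\Lambda^2}{\sqrt n}\|(I-ww^\top)\nabla^2f(x_k)w\|+M\alpha_k\Big).$$
*Then $w^\top b_k\ge-e^{-\Lambda^3}\alpha_k$.*

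**Proof.** Let $w^\top d>0$ and $\bar d=d-2(w^\top d)w$. Integration along the chord gives
$$\frac{f(x_k+\alpha_kd)-f(x_k+\alpha_k\bar d)}{2\alpha_kw^\top d}\le w^\top g_k+\alpha_kw^\top\nabla^2f(x_k)(I-ww^\top)d+\frac{M\alpha_k^2}2.$$
The right side is negative for typical $d$, and then $\bar d\in S_k$ implies $d\in S_k$. Typical pairs therefore contribute nonnegatively to $\int_{S_k}w^\top d\,\mathrm d\sigma$. □

## 4 Analysis near a point of negative curvature

Fix an iterate, called the *base*, whose Hessian $H$ has least eigenvalue $-\lambda\le-\delta$ with unit eigenvector $v$. Let $h_1,\dots,h_n$ be the eigenvalues of $H$, and put
$$\ell=\frac1n\sum_i\max\{-h_i,0\}\ \ge\ \frac\lambda n.$$

Iterating the map $\Lambda\mapsto W^{20}$ from $\Lambda_0$ produces three disjoint intervals $(\Lambda,W^{20})$. One of them contains neither $n$ nor $1/\ell$, and we use that value of $\Lambda$. Thus
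$$n\le\Lambda\ \text{ or }\ n\ge W^{20},\qquad\qquad \ell\ge1/\Lambda\ \text{ or }\ \ell\le W^{-20}.$$

Define
$$\kappa=\frac{W^{-20}}{\sqrt\iota},\quad R=\frac{\kappa\lambda}M,\quad F=\frac{\lambda R^2}W,\quad A=H+2\lambda I,\quad E_k=g_k^\top A^{-1}g_k.$$
Let $\mathcal B$ be the ball of radius $R$ around the base. On $\mathcal B$ we have $\|\nabla^2f-H\|\le\kappa\lambda$ and $\|A^{-1}\nabla^2f\|\le2$. Note also that $\lambda E_k\le\|g_k\|^2\le3\nu E_k$.

### 4.1 Attempts

**Lemma 4.1** *Let $x_i,\dots,x_j\in\mathcal B$ and $j\le k_*$.*

*(a) Put $D=f(x_i)-f(x_j)$. If $\lambda\|x_j-x_i\|^2\le\Theta D$ with $1\le\Theta\le K$, then $\max\{E_i,E_j\}\gtrsim D/\Theta$.*

*(b) If $E_i\le F$, then $|\sqrt{E_j}-\sqrt{E_i}|\lesssim\sqrt{V_{ij}}$ outside a negligible event.*

**Proof.** (a) Put $z=x_j-x_i$ and $\bar E=\max\{E_i,E_j\}$. We have $z^\top Az\le z^\top(g_j-g_i)+3\lambda\|z\|^2$, so
$$\sqrt{z^\top Az}\le2\sqrt{\bar E}+\sqrt{3\lambda}\,\|z\|.$$
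The trapezoidal rule gives
$$D\le-\tfrac12(g_i+g_j)^\top z+M\|z\|^3\le2\bar E+\sqrt{3\bar E\Theta D}+2\kappa\Theta D,$$
and the claim follows.

(b) Each step changes $\sqrt{E_k}$ by $O(\|s_k\|)$, which settles the case $j-i<\Lambda^4$. For longer intervals, note that $M\|A^{-1}g_k\|\lesssim MR\le\lambda$. A direction that is typical for the vector $\nabla^2f(x_k)A^{-1}g_k$ therefore gives
$$|E_{k+1}-E_k|\lesssim\|g_k\|\|s_k\|/\sqrt n+\|s_k\|^2.$$
By (3) and the Cauchy–Schwarz inequality, $|E_j-E_i|\lesssim V_{ij}$. □

An *attempt* starts at a stopping time before $k_*$, relabeled $0$. At that time the iterate is within $R/2$ of the base and $E:=E_0\le F$.

The attempt *succeeds* when $f$ has decreased by $KE$ or $k_*$ is reached. It *fails* if, before that, $\|g_k\|\le e^{-\Lambda}\|g_0\|$ or $k$ reaches $N_a=\lceil\Lambda^Cn/\lambda\rceil$, with $C$ a large absolute constant.

**Proposition 4.1** *An attempt succeeds with conditional probability at least $K^{-4/5}$.*

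What matters is that the exponent is less than one. The proof occupies the rest of this section.

Call an iteration *admissible* if $\alpha_k^2\le2KE$ and $P_k\ge e^{-\Lambda}$. For the analysis, we also stop the attempt in two situations:

- a move is announced at an inadmissible iteration, in which case we do not execute it;
- a conclusion of Lemma 3.1, 3.3, or 4.1(b) is violated.

Each of these is a success or a negligible event. Let $k_e$ be the resulting end of the attempt, and let $q$ be the probability that it is not a failure. It suffices to prove $q\gtrsim K^{-3/4}$, and we may assume $q\le1/4$.

Up to $k_e$, the iterates and the admissible polling spheres lie in $\mathcal B$. Step sizes decrease geometrically along runs of failures. Together with the stopping rules, this gives the pathwise bounds
$$\sum_{\rm admissible}\alpha_k^2\lesssim KE,\qquad\|g_k\|^2\lesssim KE,\qquad\sum_k\|g_k\|^2\lesssim nKE.$$
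We also have $M\sqrt{2KE}\le\kappa\lambda$. These bounds are used below without further mention.

Let $V_0=\Lambda^{-C}E$ with $C$ large, and let $k_1$ be the first $k$ with $V_{0k}\ge V_0$.

**Lemma 4.2** *(a) For $k<\min\{k_1,k_e\}$ we have $E/2\le E_k\le2E$ and $k\lesssim1+nV_0/(\lambda E)$. The implied exponent does not depend on the choice of $V_0$.*

*(b) At each iteration, declare "bad" a set of directions that is determined by the past and has measure at most $\Lambda^{-6}$. With probability at least $1/2$, the executed moves before $k_1$ whose directions are not bad satisfy $\sum\min\{\alpha_k^2,V_0\}\ge V_0/2$.*

**Proof.** Part (a) follows from Lemma 4.1(b), (3), and $\|g_k\|^2\ge\lambda E_k$. The same estimates show that the attempt cannot fail before $k_1$. So, with probability at least $3/4$, the sum in (b) taken over all executed moves is at least $V_0$.

Taken over all iterations before $\min\{k_1,k_e\}$, including failures, the sum is at most $2\Lambda^4V_0$. Bad moves therefore contribute at most $2m\Lambda^{-2}V_0\le V_0/8$ in expectation. Markov's inequality concludes the proof. □

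### 4.2 The case $\ell\ge1/\Lambda$

Here $\lambda\ge1/\Lambda$. If $n\le\Lambda$, let $Q=vv^\top$. Otherwise let $Q$ be the spectral projector of $H$ for $(-\infty,-1/(2\Lambda)]$. In both cases $\operatorname{rank}Q\gtrsim n$.

Put $u_k=Qg_k$ and $U(u)=\|u\|^{3/2}$. For a move, write
$$U(u_{k+1})-U(u_k)=\nabla U(u_k)^\top(u_{k+1}-u_k)+\Gamma_k,\qquad \Gamma_k\gtrsim\frac{\|u_{k+1}-u_k\|^2}{(\|u_k\|+\|u_{k+1}-u_k\|)^{1/2}}.$$

*The linear term.* Its conditional mean is
$$\nabla U(u_k)^\top Hb_k+O\big(\|u_k\|^{1/2}(\kappa\lambda\|b_k\|+M\alpha_k^2)\big).$$
For $u_k\ne0$, take $w=Hu_k/\|Hu_k\|$, so that $w^\top g_k\le-\|u_k\|/\Lambda^2$. The threshold in Lemma 3.4 has size at most $W^{-9}\alpha_k$, because either $n\ge W^{20}$ or $w=\pm v$. So either that lemma applies or $\|u_k\|\lesssim W^{-9}\alpha_k$. Since $\sum\|b_k\|\lesssim\sqrt{KE}$, the negative parts of the conditional means sum to at most $E^{3/4}/W$.

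*The convexity term.* Call $d$ bad if $\|Qd\|\le\Lambda^{-C}$. For a bad $d$, at least half of its coordinates in an orthonormal basis of the range of $Q$ are $O(\Lambda^{-C}/\sqrt n)$. By (2) and Markov's inequality, the bad set has measure at most $\Lambda^{-6}$ when $C$ is large. For other directions,
$$\Gamma_k\gtrsim\alpha_k^2/(\|g_k\|+\alpha_k)^{1/2}.$$
A good move has a bad direction with conditional probability at most $1/2$. Its conditional mean of $\Gamma_k$ is therefore at least $2\epsilon_0U(u_k)$, where $\epsilon_0=\Lambda^{-C}/n$ for another large $C$.

*Conclusion.* Let $G_k$ count the good moves before $k$, and put $J_k=(1+\epsilon_0)^{-G_k}U(u_k)$. Then
$$\mathbb EJ_{k_e}\ge\tfrac12\,\mathbb E\sum_{k<k_e}(1+\epsilon_0)^{-G_{k+1}}\Gamma_k-E^{3/4}/W.$$
By Lemma 4.2(a), the discount factor is at least $1/2$ before $k_1$, once $\epsilon_0$ is small enough. Lemma 4.2(b) then gives $\mathbb EJ_{k_e}\gtrsim E^{3/4}$.

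We always have $J_{k_e}\lesssim(KE)^{3/4}$. On failure, either the gradient is exponentially small or $G_{k_e}\ge\lfloor N_a/\Lambda^4\rfloor$, and in both cases $J_{k_e}\le E^{3/4}/W$. Hence $q\gtrsim K^{-3/4}$.

### 4.3 The case $\ell\le W^{-20}$: the mean step

Now $n/\lambda\ge W^{20}$. Put
$$a=\sqrt{E/n},\qquad T=\Lambda/\lambda,\qquad \omega(x)=\tfrac12\big(1+\operatorname{tr}\nabla^2f(x)/n\big).$$

If $n\le\Lambda$, we also declare failure as soon as $\|A^{-1}g_k\|\le a/W$. This cannot happen before $k_1$, and it can only lower the success probability. Still for $n\le\Lambda$, an admissible iteration is called *stiff* if $\|A^{-1}g_k\|<W\alpha_k$. For large $n$, no iteration is stiff.

**Lemma 4.3** *At an admissible iteration, $\alpha_k\lesssim\|g_k\|/\sqrt n$. If the iteration is not stiff, then*
$$b_k=-\eta_k(g_k+Az_k),\qquad\|z_k\|\lesssim\frac{\alpha_k}{\sqrt n},\qquad\frac{\alpha_k^2}{\|g_k\|^2}\lesssim\eta_k\lesssim\frac1{\lambda W},$$
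*and $\eta_k\lesssim1/n$ if $n\ge W^{20}$.*

*There are $O(KW^4)$ stiff iterations. Over them,*
$$\sum\alpha_k\lesssim KW^2a,\qquad\sum P_k|v^\top b_k|\le a/W.$$

**Proof.** Condition (1) reads
$$\phi(d)+O(M\alpha_k)<0,\qquad \phi(d)=g_k^\top d/\alpha_k+\tfrac12\big(1+d^\top\nabla^2f(x_k)d\big).$$
For small $n$, the second term of $\phi$ is at least $0.4$, since $\lambda\le\Lambda W^{-20}$. For large $n$ and typical $d$, it equals $\omega(x_k)+O(n^{-1/2})\ge0.4$. Typical successful directions therefore satisfy $-g_k^\top d\ge\alpha_k/3$. It follows that
$$\alpha_k\lesssim\|g_k\|/\sqrt n,\qquad M\alpha_k\le\lambda/\sqrt n,\qquad -g_k^\top b_k\ge\alpha_k^2/4.$$

Consider the convex set $\mathcal C=\{g_k+Az:\|z\|\le3\Lambda^2\alpha_k/\sqrt n\}$. Its elements have norm at least $\|g_k\|/2$ for large $n$. They have norm at least $\lambda W\alpha_k/2$ at a nonstiff iteration with small $n$.

Any unit vector that is strictly negative on $\mathcal C$ satisfies the hypothesis of Lemma 3.4. By polarity, $-b_k$ lies within $e^{-\Lambda^3}\alpha_k$ of the cone generated by $\mathcal C$. This gives the representation up to that error.

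The upper bounds on $\eta_k$ follow from $\|b_k\|\lesssim\alpha_k/\sqrt n$. The lower bound follows from $-g_k^\top b_k\ge\alpha_k^2/4$. In particular $\eta_k\ge e^{-3\Lambda^2}$, so the error can be absorbed into $z_k$.

A stiff iteration has $\alpha_k\ge a/W^2$, which gives the count and the first sum. For the second sum, reflect $d$ in $v^\perp$. If exactly one of the two directions is successful, then $|\phi(d)|\lesssim\lambda W$, because $|v^\top g_k|\le\lambda W\alpha_k$.

On every great circle, $\phi$ is a trigonometric polynomial of degree at most two with mean at least $0.4$. Factoring the associated algebraic polynomial, of degree at most four, shows that $\{|\phi|\le t\}$ has length at most $Ct^{1/4}$. Averaging over great circles gives $P_k|v^\top b_k|\lesssim\alpha_k(\lambda W)^{1/4}\lesssim\alpha_kW^{-4}$. □

### 4.4 Representation by a diffusion

For large $n$, the normalized step size $\beta_k=\sqrt n\,\omega(x_k)\alpha_k/\|g_k\|$ behaves almost like an autonomous Markov chain.

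Let $\Phi$ be the standard normal distribution function. Put $p(s)=2(1-\Phi(e^s))$ for opposite directions, and $p(s)=1-\Phi(e^s)^m$ for independent ones. Define
$$\mathcal P\chi(s)=p(s)\chi(s+\ln\gamma)+(1-p(s))\chi(s+\ln\theta),$$
$$\varphi_1(s)=e^sp(s)\frac{\Phi'(e^s)}{1-\Phi(e^s)},\qquad\varphi_2(s)=e^{2s}p(s).$$
These functions measure the drift and the squared step per iteration. An accepted direction has to beat the threshold $e^s$, so $\varphi_1\ge\varphi_2$.

**Lemma 4.4** *Suppose that $\ln\gamma/\ln\theta$ is rational, or irrational and not Liouville. There are smooth functions $\vartheta\ge1$ and $\chi$ such that*
$$\varphi_1-\vartheta\varphi_2=\chi-\mathcal P\chi,\qquad|\chi(s)|+|\chi'(s)|\le C'(1+s^2).$$
*The function $\vartheta$ has periods $\ln\gamma$ and $\ln\theta$. In the irrational case it is constant.*

The proof is in Appendix A. Define
$$\mathcal L=\sup_s\frac1{\vartheta(s)}\Big(1+\frac{\vartheta'(s)}{2\vartheta(s)}\Big)^2,\qquad \Psi(x)=\frac{\|\nabla f(x)\|}{\sqrt{\vartheta\,\omega(x)}}. \tag{7}$$
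In $\Psi$, the function $\vartheta$ is evaluated at $\ln(\sqrt n\,\omega(x)\alpha_0/\|\nabla f(x)\|)$. By periodicity, its value at $x_k$ is $\vartheta(\ln\beta_k)$. In case (a) of Assumption 2.3 we have $\mathcal L\le1$. In both cases, therefore,
$$\mathcal L\nu\le\nu+\tfrac12. \tag{8}$$

Put $\varsigma=1$ if $n\ge W^{20}$ and Assumption 2.3 holds. Otherwise put $\varsigma=0$; in that case $\Psi$ is not used.

**Construction.** We generate the attempt from a Brownian motion $B$ in $\mathbb R^n$ and independent private random numbers. Iteration $k$ begins at time $t_k$, with $t_0=0$, and has three stages.

1. Draw privately the indicator $Y_k$ of an executed move. This determines a duration $\tau_k=t_{k+1}-t_k$, specified below, which is zero if $Y_k=0$.
2. If $Y_k=1$, draw $d^\circ$ from the law of the accepted direction. If $\varsigma=0$, do so privately. If $\varsigma=1$, couple $d^\circ$ optimally in mean square with $Z_k=(B(t_{k+1})-B(t_k))/\sqrt{n\tau_k}$.
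3. Keep the direction of the projection of $d^\circ$ on $v^\perp$, and privately redraw the coordinate along $v$ from its conditional law. The result is $d_k$.

By the strong Markov property, the attempt has the correct law.

Talagrand's inequality [17] states that the squared Wasserstein distance from a measure to $\mathcal N(0,I/n)$ is at most $2/n$ times its relative entropy. Apply it to the Gaussian measure tilted by the density of the accepted direction, which is at most $me^\Lambda$. Normalization and stage 3 each move the vector by $O(n^{-1/2})$ in mean square. Hence, when $\varsigma=1$,
$$\mathbb E(\|d_k-Z_k\|^2\mid\text{past},\,Y_k=1)\lesssim1/n. \tag{9}$$

Put $X(t)=x_k$ on $[t_k,t_{k+1})$. If the attempt fails, keep $X$ constant afterwards and set $t_e=\infty$. Otherwise set $t_e=t_{k_e}$. Below, sums run over $k<k_e$ with $t_k\le T$, and integrals without limits run over $[0,\min\{T,t_e\}]$. Let $\hat b_k=b_k$ for stiff moves and $\hat b_k=0$ otherwise.

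**Lemma 4.5** *The durations can be chosen so that $t_k\le1/\lambda$ for $k<\min\{k_1,k_e\}$ and, for $t\le T$ with $t<t_e$,*
$$X(t)=x_0-\int_0^t\nabla f(X)\,\mathrm ds+\frac1{\sqrt n}\int_0^t\psi\,\mathrm dB+\sum_{t_k\le t}(\xi_k+\hat b_k)+\int_0^tAy\,\mathrm ds+r(t). \tag{10}$$
*Here $\psi$ is scalar and adapted, the $\xi_k$ are martingale differences, and*
$$\mathbb E\Big[\sum\|\xi_k\|^2+\Big(\sum\|\hat b_k\|\Big)^2+\int(\psi-\varsigma\Psi(X))^2+(\varsigma+\lambda)\int(\|y\|^2+\|r\|^2)\Big]\le W^5\iota a^2, \tag{11}$$
$$\mathbb E\Big[\sum|v^\top\hat b_k|+\lambda\int(|v^\top y|+|v^\top r|)\Big]\le W^{-1/3}a. \tag{12}$$
*Moreover, the random variable*
$$I=\frac1{\sqrt n}\int e^{-\lambda t}\psi\,v^\top\mathrm dB+\sum e^{-\lambda t_k}v^\top\xi_k$$
*satisfies $\|I\|_{L^4}\lesssim\sqrt K\,a$.*

**Proof.** *Case $\varsigma=0$.* Take $\psi=0$ and $\xi_k=s_k-Y_kb_k$. Give stiff moves duration zero. Give other moves duration $\eta_k$, and put $y=-z_k$ during them.

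By Lemma 4.3, (10) holds with $r(t)=-\xi_k-(t-t_k)b_k/\eta_k$ on $[t_k,t_{k+1})$. This remainder has norm at most $3\alpha_k$, and its $v$-component has conditional mean size $O(\alpha_k/\sqrt n)$. Since $n\lesssim\iota$ in this case, (11) follows. Estimate (12) follows from Lemma 4.3 and
$$\lambda\sum\frac{\tau_k\alpha_k}{\sqrt n}\lesssim\lambda\sqrt{T\cdot\max_k\tau_k\cdot KE/n}\lesssim\sqrt{K/W}\,a.$$

For a move completed before $k_1$, we have $\alpha_k^2\le V_0$ and $E_k\ge E/2$. Taking $A^{-1}$-norms in Lemma 4.3 gives $\eta_k\lesssim\alpha_k/\sqrt{n\lambda E}$. Hence $t_k\lesssim\sqrt{kV_0/(n\lambda E)}$. By Lemma 4.2(a), this is at most $1/\lambda$ for a suitable choice of $V_0$.

*Case $\varsigma=1$.* Write $\omega_k=\omega(x_k)$. At an admissible iteration, for typical $d$, condition (1) reads
$$-\sqrt n\,g_k^\top d/\|g_k\|>\beta_k+O(n^{-1/2}).$$
The law of the left side is within $C/n$ of the standard normal law in total variation [7]. Also $\|Az_k\|\lesssim\|g_k\|/n$. Therefore, conditionally on the past,
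$$\mathbb EY_k=p(\ln\beta_k)+O(n^{-1/2}),\qquad\mathbb E(Y_k\eta_k)=\frac{\varphi_1(\ln\beta_k)}{n\omega_k}+O(n^{-3/2}). \tag{13}$$

At an inadmissible iteration $Y_k=0$, while $p$, $\varphi_1$, and $\varphi_2$ are all $O(n^{-1/2})$. Indeed, this is immediate if $\beta_k\ge\Lambda$. If $\beta_k<\Lambda$, then $\alpha_k^2\le2KE$, so $P_k<e^{-\Lambda}$, and the same normal approximation applies. Thus (13) holds at every iteration.

Define a nominal duration and a corrector by
$$\tau_k^0=\frac{Y_k\alpha_k^2}{\Psi(x_k)^2}=\frac{Y_k\vartheta\beta_k^2}{n\omega_k},\qquad\chi_k=\frac{\chi(\ln\beta_k)}{n\omega_k}.$$
Both are $O(1/n)$. One iteration changes $\ln\|g_k\|$ and $\ln\omega_k$ by $O(n^{-1/2})$. Lemma 4.4 and (13) therefore give
$$Y_k\eta_k-\tau_k^0+\chi_{k+1}-\chi_k=\mu_k+o_k,\qquad|\mu_k|\lesssim1/n,\quad|o_k|\lesssim n^{-3/2}.$$
Here $\mu_k$ is a conditionally centered function of $Y_k$. It is obtained by centering the left side after freezing $g$ and $\omega$ in $\chi_{k+1}$ at their values at $x_k$.

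The errors $o_k$ must not accumulate, so we absorb them into later durations. Start from $q_0=\chi_0$. Let $\tau_k-\tau_k^0$ be the number closest to $q_k$ with absolute value at most $\Lambda^C\tau_k^0/\sqrt n$, and put
$$q_{k+1}=q_k+o_k-(\tau_k-\tau_k^0).$$
A good move has $\tau_k^0\gtrsim1/n$. For $C$ large it can thus absorb the errors of $2\Lambda^4$ iterations, and Lemma 3.1 gives $|q_k|\lesssim1/n$. With $\pi_k=q_k-\chi_k$ we obtain
$$Y_k\eta_k=\tau_k+\mu_k+\pi_{k+1}-\pi_k,\qquad\pi_0=0,\quad|\pi_k|\lesssim1/n.$$

Combining this identity with Lemma 4.3 yields
$$s_k=-\tau_kg_k+Y_k\alpha_kZ_k+\xi_k+Ay_k-(\pi_{k+1}g_{k+1}-\pi_kg_k),$$
where
$$\xi_k=Y_k(s_k-b_k-\alpha_kZ_k)-\mu_kg_k,\qquad y_k=-Y_k\eta_kz_k+\pi_{k+1}A^{-1}(g_{k+1}-g_k).$$
On $[t_k,t_{k+1})$, put $\psi=\alpha_k/\sqrt{\tau_k}$ and $y=y_k/\tau_k$. Then (10) holds, with $-r(t)$ equal to $\pi_kg_k$ plus the contributions of the unfinished step.

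We verify (11) term by term. Each of the following is $O(Ka^2)$ in expectation.

- By (9), $\mathbb E\sum\|\xi_k\|^2\lesssim\mathbb E\sum(\|s_k\|^2/n+\|g_k\|^2/n^2)$.
- Since $\psi=\Psi(X)(1+O(n^{-1/2}))$, we have $\int(\psi-\Psi(X))^2\lesssim\sum\|s_k\|^2/n$.
- Since $\|y_k\|\lesssim\alpha_k/n$ and $\tau_k\gtrsim\alpha_k^2/\|g_k\|^2$ at moves, we have $\int\|y\|^2\lesssim\sum\|g_k\|^2/n^2$.
- The remainder $r$ is $O(\|g_k\|/\sqrt n)$ in conditional mean square, over a duration $O(1/n)$.

For (12), the conditional mean sizes of $v^\top r$ and $v^\top y_k$ are $O(\|g_k\|/n)$ and $O((n^{-1/2}+\kappa)\alpha_k/n)$. There are $O(n/\lambda)$ iterations. By the Cauchy–Schwarz inequality, the total is $O(\sqrt{K\lambda}\,(n^{-1/2}+\kappa)a)$.

Finally, $\tau_k\lesssim\|s_k\|^2/(\lambda E)$ before $k_1$, which gives $t_k\le1/\lambda$ there.

*Both cases.* Good nonstiff moves last $\gtrsim1/n$, and fewer than $n/\lambda$ moves are stiff. So the limit $N_a$ is not reached before time $T$. After any other failure, set $\psi=0$ and $y=A^{-1}\nabla f(X)$. The failure thresholds make these contributions consistent with (11) and (12).

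Given the past and stage 1, the increment of $I$ at iteration $k$ has conditional $L^4$ norm $O(\|g_k\|/n)$. The squares of these predictable bounds sum to $O(Ka^2)$ on every path. Burkholder's inequality gives the bound on $\|I\|_{L^4}$. □

### 4.5 Comparison of two runs

Generate two copies of the attempt from the same $B$, with independent private random numbers. Primes refer to the second copy. Put $w=X-X'$ and $G=\varsigma H^2+\lambda\Lambda^{-3}I$, and define
$$|\!|\!|w|\!|\!|^2=\mathbb E\int_0^{\min\{T,t_e,t_e'\}}e^{-2\lambda t}\,w^\top Gw\,\mathrm dt<\infty.$$

**Lemma 4.6** $|\!|\!|w|\!|\!|\le W^4\sqrt\iota\,a$.

**Proof.** Write $\nabla f(X)-\nabla f(X')=Hw+\mathcal R$, where $\|\mathcal R\|\le\kappa\lambda\|w\|$. Subtract the two versions of (10), and apply variation of constants to $w-(r-r')$ with the semigroup $e^{-tH}$. For every eigenvalue $h$ of $H$,
$$(h+2\lambda)\int_0^Te^{-(h+\lambda)t}\,\mathrm dt\le1+\Lambda,\qquad(h^2+\lambda)\int_0^Te^{-2(h+\lambda)t}\,\mathrm dt\lesssim1.$$

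The first bound and Young's inequality control the terms involving $y$, $r$, and $\mathcal R$. The second controls the jumps, using orthogonality for the $\xi_k$ and the triangle inequality for the $\hat b_k$. By (11), all these terms together contribute at most
$$W^3\sqrt\iota\,a+O(\kappa)\,|\!|\!|w|\!|\!|.$$
This finishes the proof if $\varsigma=0$.

If $\varsigma=1$, the stochastic integral with integrand $\psi-\psi'$ remains. We use the filtration generated by $B$ and all the private random numbers. By Itô's isometry, the squared contribution of this integral is at most $\Xi\,\mathbb E\int e^{-2\lambda t}(\psi-\psi')^2\,\mathrm dt$, over the same time interval as in $|\!|\!|w|\!|\!|$. With $\bar h=\operatorname{tr}H/n$,
$$\Xi=\frac1n\sum_i(h_i^2+\lambda\Lambda^{-3})\int_0^Te^{-2(h_i+\lambda)t}\,\mathrm dt\le\frac{\bar h+\ell}2+\Lambda\ell+\Lambda^{-2}\le\frac{\bar h}2+2\Lambda^{-2}.$$

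Replacing $\psi-\psi'$ by $\Psi(X)-\Psi(X')$ costs at most $W^3a$, by (11). Differentiating (7) with respect to $\|\nabla f\|$ and $\omega$ gives
$$(\Psi(X)-\Psi(X'))^2\le(1+W^{-1})\frac{2\mathcal L}{1+\bar h}\,w^\top Gw.$$
Here the errors $O(\kappa\lambda\|w\|)$ and $O(M\sqrt{KE}\,\|w\|)$ are absorbed by the term $\lambda\Lambda^{-3}I$ of $G$.

Since $-\ell\le\bar h\le\nu$, inequality (8) yields
$$(1+W^{-1})\frac{2\mathcal L\,\Xi}{1+\bar h}\le\frac{\nu+1/2}{1+\nu}+C'\Lambda^{-2}\le1-\frac4\Lambda.$$
Altogether $|\!|\!|w|\!|\!|\le(1-1/\Lambda)|\!|\!|w|\!|\!|+2W^3a$, which proves the lemma. □

**End of the proof of Proposition 4.1.** Let $\mathcal A=\{t_e>T,\ t_e'>T\}$, so that $\mathbb P(\mathcal A^c)\le2q$. On $\mathcal A$, take the $v$-component of the variation of constants formula at time $T$, and multiply it by $e^{-\lambda T}=e^{-\Lambda}$.

The terminal term, which involves $w(T)$, $r(T)$, and $r'(T)$, is a negligible multiple of $a$ in expectation. The term involving $\mathcal R$ is $O(\kappa|\!|\!|w|\!|\!|)$ by the Cauchy–Schwarz inequality. With (12) and Lemma 4.6 we obtain
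$$\mathbb E(|I-I'|\,1_{\mathcal A})\le W^{-1/4}a. \tag{14}$$

For a lower bound, consider the martingale of conditional expectations of $I-I'$ along the stages of the first copy. Stage 3 uses a fresh private random number, so it does not change the conditional expectation of $I'$. The increment at stage 3 is therefore
$$e^{-\lambda t_k}\alpha_k\,(v^\top d_k-\bar v_k).$$
Here $\bar v_k$ is the conditional mean of $v^\top d_k$, given the direction of the projection of $d_k$ on $v^\perp$.

Under $\sigma$, that direction is independent of $v^\top d$. By (2), the directions with $|v^\top d-\bar v_k|\le\Lambda^{-14}/\sqrt n$ have measure at most $\Lambda^{-6}$. Declare them bad.

Lemma 4.2(b) and the bound $t_k\le1/\lambda$ show that the square function is $\gtrsim a$ with probability at least $1/2$. Burkholder's weak inequality gives $\mathbb E|I-I'|\gtrsim a$. By (14), Hölder's inequality, and the $L^4$ bound,
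$$a\lesssim\mathbb E(|I-I'|\,1_{\mathcal A^c})\lesssim q^{3/4}\sqrt K\,a.$$
Thus $q\gtrsim K^{-2/3}$. □

## 5 Global rate and global convergence

### 5.1 From attempts to a fixed decrease

Proposition 4.1 only multiplies a decrease that may be tiny. Lemma 4.1(a) shows that this gain cannot be lost again.

**Proposition 5.1** *Suppose that the base is reached at a stopping time before $k_*$ and has gradient norm at least $e^{-\Lambda_0^3}$. Outside a negligible event, within $K^2n/\lambda$ iterations either $k_*$ is reached or $f$ decreases by $F$.*

**Proof.** We argue up to the first time at which one of these happens or the iterations run out. By Lemma 3.3, the iterates stay within $R/2$ of the base.

Run attempts consecutively, waiting between them whenever $E_k>F$. By (3), the total waiting time is $O(n/\lambda)$. By Proposition 4.1, outside a negligible event, any $\lceil\Lambda K^{4/5}\rceil$ consecutive attempts include a success. Hence every interval of $N_s$ iterations contains an entire successful attempt, for some $N_s\lesssim K^{4/5}n/\lambda$.

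Let the first successful attempt run from $i$ to $j_0$. By (6), each earlier attempt reduces the gradient norm by a factor of at most $e^{3\Lambda^2}$. A waiting period ends with gradient norm at least $e^{-2\Lambda^2}\sqrt{\lambda F}$. Therefore $E_i\ge e^{-K}$.

Put $\mathcal D_k=f(x_i)-f(x_k)$, so that $\mathcal D_{j_0}\ge KE_i$. Let $j_{l+1}$ be the first $k$ with $\mathcal D_k\ge4\mathcal D_{j_l}$. We show by induction that $j_{l+1}-j_l\le N_s$.

Take $j_l\le k\le j_l+N_s$. Apply Lemma 3.3 between the consecutive indices $i,j_0,\dots,j_l,k$, and sum the resulting geometric series. This gives
$$\lambda\|x_k-x_i\|^2\lesssim K^{4/5}\mathcal D_k.$$
By Lemma 4.1(a), $\max\{E_i,E_k\}\gtrsim K^{-4/5}\mathcal D_k$. Since $E_i\le\mathcal D_k/K$, it follows that $E_k\ge4\mathcal D_k/K$. A successful attempt starting at such a $k$ at least quadruples the decrease, which completes the induction.

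As $e^{-K}\le\mathcal D_{j_l}\le\Delta$, there are at most $K$ stages. They take fewer than $K^2n/\lambda$ iterations in total. □

### 5.2 Proofs of the main results

**Proof of Theorem 2.1.** Let $\bar\Lambda,\bar K,\bar W$ correspond to the largest of the three choices of $\Lambda$ in Section 4. Each is a fixed power of $\Lambda_0$. Put
$$N_1=\Big\lceil\frac{\bar K^2n}\delta\Big\rceil,\qquad\bar F=\min\Big\{\frac{\delta^3}{\iota M^2\bar W^{41}},\ \frac{N_1\epsilon^2}{n\bar\Lambda^C}\Big\}.$$
We work on $\mathcal G$ and before $k_*$. We discard the negligible events of Section 3, and those of Proposition 5.1 for every possible base.

Call $k$ *regular* if $\|g_k\|\ge e^{-2\Lambda_0^2}$. Index $0$ is regular. We claim that $f$ decreases by $\bar F$ within $2N_1$ iterations of any regular index. If the gradient norm exceeds $\epsilon$ for the first $N_1$ of them, this follows from (3). Otherwise, the first iterate with gradient norm at most $\epsilon$ has $\lambda_{\min}<-\delta$. By (6), Proposition 5.1 applies to it.

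Some move $j$ among these $2N_1$ iterations decreases $f$ by at least $\bar F/(2N_1)$. Its decrease is at most $\alpha_j\sqrt{2\nu\Delta}+\nu\alpha_j^2/2$, so $1/\alpha_j$ is polynomial. By the definition of $k_*$, the index $j+1$ is regular.

Regular indices are thus at most $2N_1$ apart, and every $4N_1$ iterations decrease $f$ by $\bar F$. Hence
$$k_*\le4N_1(1+\Delta/\bar F)\le N.$$
Lemma 3.2 identifies $k_*$ with $k_{\epsilon,\delta}$. For $C_0$ large, the discarded events have total probability at most $\zeta$. □

**Proof of Corollary 2.1.** Letting $\Lambda\to\infty$ in Lemma B.1 shows that, almost surely, no move after the first lands on a stationary point with $\lambda_{\min}<0$. This settles the case in which $g_k=0$ infinitely often.

Otherwise $g_k\ne0$ for all large $k$. Restart the algorithm at each deterministic index, and apply Theorem 2.1 along sequences $\epsilon,\delta,g_{\min},\zeta\to0$. Every tolerance is then met after arbitrarily large indices. □

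### 5.3 Sharpness

**Proposition 5.2** *Given $\nu,M,\Delta>0$ and a sufficiently small $\epsilon$, there is a function satisfying Assumption 2.1, with initial gap at most $\Delta$, for which*
$$\mathbb P\Big(k_{\epsilon,\delta}\le\frac{cn\Delta}{32m\epsilon^2}\Big)\le\frac12.$$

**Proof.** Start at the origin, and let $f$ be a convex function of the first coordinate. Give it slope $-2\epsilon$ until it has decreased by $\Delta/2$, and then flatten it smoothly. For small $\epsilon$, this is compatible with $\nu$, $M$, and $\Delta$.

By convexity, a move satisfies
$$c\alpha_k^2/2\le f(x_k)-f(x_{k+1})\le\alpha_k|g_k^\top d_k|.$$
Its decrease is therefore at most $2(g_k^\top d_k)^2/c$, and the expected decrease per iteration is at most $8m\epsilon^2/(cn)$. A decrease of $\Delta/2$ is needed, so Markov's inequality gives the claim. □

## 6 Concluding remarks

Direct search with uniformly distributed directions does not have to find a direction of negative curvature in order to leave a saddle. Its accepted steps amplify their own fluctuations along such a direction. Under Assumptions 2.1–2.3 and the condition on the start, this preserves the order $n\epsilon^{-2}$ of [11], up to a factor polynomial in $\nu/c$ and in logarithms.

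The theorem guarantees that a suitable iterate is visited. It gives no test for recognizing that iterate, and the exponent $C$ produced by the proof is large.

### Open issues

We have not proved the linear dependence on $n$ when $\ln\gamma/\ln\theta$ is a Liouville number, or when it is rational and $c$ is small. In those cases Theorem 2.1 gives $\tilde{\mathcal O}(n^2\epsilon^{-2})$.

In the rational case, the condition on $c$ enters only through (8). It could therefore be dropped for any parameters with $\mathcal L\le1$. This is an inequality for one periodic function of one variable, independent of $f$ and $n$. We have not established it for the common choice $(\gamma,\theta)=(2,1/2)$.

## A Proof of Lemma 4.4

**Proof.** Put $L=\ln(\gamma/\theta)$ and $\mathsf D\chi(s)=\chi(s+L)-\chi(s)$. A direct computation gives $\mathsf D\mathcal P=\mathcal Q\mathsf D$, where
$$\mathcal Qu(s)=p(s+L)\,u(s+\ln\gamma)+(1-p(s))\,u(s+\ln\theta).$$
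This kernel has killing probability $p(s)-p(s+L)>0$.

We have $p(+\infty)=0$, and Assumption 2.2 gives $p(-\infty)>-\ln\theta/L$. Both $\mathcal P$ and $\mathcal Q$ therefore drift toward the origin when $|s|$ is large. For small $\varepsilon>0$, they contract $e^{\varepsilon|s|}$ outside a compact set. On that compact set the killing probability is bounded below. Hence $\mathcal V=C'+e^{\varepsilon|s|}$ satisfies $\mathcal Q\mathcal V\le\varrho\mathcal V$ for some $\varrho<1$.

Let $\varphi$ be $\varphi_1$ or $\varphi_2$. All derivatives of $p$ and $\varphi$ are bounded, so the $j$-th derivative of $\mathcal Q^k\mathsf D\varphi$ is at most $C_j(k+1)^j\varrho^k\mathcal V$. Thus $u=\sum_k\mathcal Q^k\mathsf D\varphi$ is smooth and solves $(I-\mathcal Q)u=\mathsf D\varphi$.

Since $\mathcal Q^k1\le\min\{1,\varrho^k\mathcal V\}$, the operator $\sum_k\mathcal Q^k$ maps bounded functions to functions of at most linear growth. This applies to $u$. It also applies to $u'$, after differentiating the equation, because $|p'(s)|\le C'e^{-|s|}$.

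Split $u=u_++u_-$ smoothly, with supports in $[-1,\infty)$ and $(-\infty,1]$. Put
$$\chi^\varphi(s)=\sum_{j\ge1}u_+(s-jL)-\sum_{j\ge0}u_-(s+jL).$$
Then $\mathsf D\chi^\varphi=u$, and both $\chi^\varphi$ and its derivative grow at most quadratically. Consequently $\varphi-(I-\mathcal P)\chi^\varphi$ is smooth and $L$-periodic.

On $L$-periodic functions, $\mathcal P$ is translation by $\ln\gamma$. Under our hypothesis, the nonzero divisors $1-e^{2\pi\mathrm ij\ln\gamma/L}$ are bounded below in modulus by a constant times a negative power of $|j|$. A smooth periodic correction to $\chi^\varphi$ removes all the corresponding Fourier modes. We obtain
$$\varphi=\bar\varphi+(I-\mathcal P)\chi^\varphi,$$
where $\bar\varphi$ has periods $\ln\gamma$ and $\ln\theta$, and is constant in the irrational case.

The drift condition gives $\sup_k\mathcal P^k\mathcal V(s)<\infty$. So $\bar\varphi$ is the Cesàro limit of $\mathcal P^k\varphi$, and the laws of the chain are tight. From $\varphi_1\ge\varphi_2>0$ we deduce $\bar\varphi_1\ge\bar\varphi_2>0$. Now take
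$$\vartheta=\bar\varphi_1/\bar\varphi_2,\qquad\chi=\chi^{\varphi_1}-\vartheta\chi^{\varphi_2}.$$
Multiplication by $\vartheta$ commutes with $\mathcal P$, which gives the required equation. □

## B Two random steps rarely land next to a saddle

**Lemma B.1** *Let $d,d'$ be independent and uniform on the sphere. Let $0<\alpha'\le\min\{\gamma\alpha,\sqrt{2\Delta}\}$ and $z=x+\alpha d+\alpha'd'$. Then the event*
$$\mathcal Z=\{\|\nabla f(z)\|\le e^{-\Lambda}\alpha',\ \lambda_{\min}(\nabla^2f(z))\le-\delta\}$$
*is negligible.*

**Proof.** Take independent skew-symmetric matrices $\Omega,\Omega'$ with standard normal entries above the diagonal. The flow
$$(d,d')\mapsto(e^{t\Omega\alpha'/\alpha}d,\ e^{t\Omega'}d')$$
preserves the joint law of $(d,d',\Omega,\Omega')$. It moves $z$ along a curve $z(t)$ with $\dot z(0)=\alpha'(\Omega d+\Omega'd')$.

Given $d$ and $d'$, let $v$ be a unit eigenvector for the least eigenvalue of $\nabla^2f(z)$. Then $v^\top\dot z(0)/\alpha'$ is normal, with variance
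$$2-(v^\top d)^2-(v^\top d')^2\ge1-|d^\top d'|.$$
By (2), this variance exceeds $e^{-\Lambda/10}$ outside a negligible event. Up to a negligible set, $\mathcal Z$ therefore coincides with its subset $\mathcal Z'$ on which
$$\|\Omega\|,\|\Omega'\|\le n\Lambda,\qquad\|\nabla^2f(z)\dot z(0)\|\ge\delta\alpha'e^{-\Lambda/10}.$$

On $\mathcal Z'$, Taylor's formula gives, for a polynomial quantity $\Pi'$,
$$\|\nabla f(z(t))\|\ge\alpha'\big(\delta e^{-\Lambda/10}t-\Pi't^2-e^{-\Lambda}\big).$$
The right side exceeds $e^{-\Lambda}\alpha'$ for $e^{-\Lambda/2}\le t\le e^{-\Lambda/4}$. Hence the images of $\mathcal Z'$ under the flow at the times $je^{-\Lambda/2}$, $0\le j\le e^{\Lambda/4}$, are disjoint. They have equal probability, so $\mathbb P(\mathcal Z')\le e^{-\Lambda/4}$. □
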